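# The Regret of Online Structured SVMs Bounded in Four Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the regret theorem of Bordes, Usunier and Bottou for online dual solvers of structured support vector machines. We replace their nonlinear measure of progress by a straight line lying below it. The theorem then follows from a four-line calculation that uses the progress hypothesis, one square, and each of the two dual constraints. The hypothesis and the constants are unchanged, and no external result is used. An example shows that the bound can be attained.

## 1 Introduction

An online structured predictor receives examples one at a time and incurs a loss on each before learning from it. Its *regret* compares the average of these losses with that of a fixed weight vector. Bordes, Usunier and Bottou [1, Theorem 1] bound the regret of any solver that raises the dual SVM objective sufficiently at each round. This is the main guarantee for their OLaRank algorithm.

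*Primal-dual analyses* of this kind are due to Shalev-Shwartz and Singer [2,3], who observed that the dual increases add up to a quantity controlled by weak duality. For its proof, [1] refers to section 5 of [2]. There the progress is a nonlinear function of the loss, and further work is needed to recover the average loss from the total progress.

*Subgradient analyses* [3,4] give the shortest related arguments that we know. They compare each update with a subgradient step and use Fenchel conjugates to obtain a progress that is linear in the loss. The theorem of [1], however, also covers solvers that gain less than a subgradient step.

In this paper, we observe that the hypothesis of [1] already contains a linear bound, and that this bound suffices for the exact constants. We then obtain the remaining inequality directly from the dual constraints. Summing dual increases remains the idea of [2,3]. Our contribution is a shorter route to a known theorem.

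## 2 Training and Online Optimization

This section recalls the setting of [1].

### 2.1 Large-Margin Problem

Let $(p_1,c_1),\dots,(p_n,c_n)$ be patterns with classes in a finite set $\mathcal C$. We are given a feature function $\Phi(p,c)$ with values in a real inner product space, a cost $\Delta(c,\bar c)\ge 0$, and a constant $C>0$. The loss of a weight vector $w$ on example $i$ is

$$\ell_i(w)=\Big[\max_{c\in\mathcal C}\ \Delta(c_i,c)-\langle w,\Phi(p_i,c_i)-\Phi(p_i,c)\rangle\Big]_+ ,$$

with $[x]_+=\max(x,0)$. The dual objective is¹

$$\mathcal D(\beta)=-\sum_{i,c}\Delta(c_i,c)\,\beta_i^c-\frac12\|v(\beta)\|^2,
\qquad v(\beta)=\sum_{i,c}\beta_i^c\,\Phi(p_i,c).$$

The coefficients $\beta$ are *feasible* when, for all $i$ and $c$,

$$\sum_{\bar c}\beta_i^{\bar c}=0,\qquad \beta_i^c\le\delta(c,c_i)\,C, \tag{1}$$

where $\delta$ is the Kronecker symbol. The training problems of [1] for exact and greedy inference both have this form.

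¹ The dual is printed in [1] with $\Delta(c,c_i)$. We use the order of arguments that matches the primal problem and the loss. The two agree for the symmetric costs used there.

### 2.2 Online Solvers

An *online solver* starts from $\beta=0$, where $\mathcal D=0$. At round $i$, it incurs the loss $\ell_i(w_i)$ of its current vector $w_i=v(\beta)$. It may then change the coefficients of examples $1,\dots,i$ in any way that preserves (1). The resulting change in $\mathcal D$ is the *dual increase* of round $i$. Finally,

$$\mathrm{regret}(n,w)=\frac1n\sum_{i=1}^n\ell_i(w_i)-\frac1n\sum_{i=1}^n\ell_i(w).$$

## 3 Theoretical Analysis

We first prove the theorem. We then compare the proof with earlier ones and record some consequences, none of which the proof requires.

### 3.1 Regret Bound

**Theorem 1** ([1]). *Let $\rho>0$ and*

$$\mu_\rho(x)=\frac1{\rho C}\min(x,\rho C)\Big(x-\frac12\min(x,\rho C)\Big).$$

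*If every round $i$ of an online solver has a dual increase of at least $C\mu_\rho(\ell_i(w_i))$, then every $w$ satisfies*

$$\mathrm{regret}(n,w)\le\frac{\|w\|^2}{2nC}+\frac{\rho C}{2}.$$

*Proof.* We have $\mu_\rho(x)\ge x-\rho C/2$, since the difference is zero for $x\ge\rho C$ and is $(x-\rho C)^2/(2\rho C)$ otherwise.

Let $\beta$ be the final coefficients. Put $g_i^c=\Delta(c_i,c)+\langle w,\Phi(p_i,c)\rangle$ and $M_i=\max_c g_i^c$. Since $\Delta(c_i,c_i)\ge0$, the definition of the loss gives $M_i-g_i^{c_i}\le\ell_i(w)$. Then

$$
\begin{aligned}
C\sum_i\Big(\ell_i(w_i)-\frac{\rho C}2\Big)
&\le \mathcal D(\beta)
&&\text{by summing the dual increases,}\\
&\le \tfrac12\|w\|^2-\sum_{i,c}\beta_i^c\,g_i^c
&&\text{by adding }\tfrac12\|w-v(\beta)\|^2,\\
&= \tfrac12\|w\|^2+\sum_{i,c}\beta_i^c\,(M_i-g_i^c)
&&\text{since }\textstyle\sum_c\beta_i^c=0,\\
&\le \tfrac12\|w\|^2+C\sum_i\ell_i(w)
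&&\text{since }\beta_i^c\le\delta(c,c_i)C\text{ and }M_i\ge g_i^c.
\end{aligned}
\tag{2}
$$

Dividing by $nC$ gives the result. ∎

### 3.2 Comparison

Since [1] does not print its proof, we outline the argument of [2] as we recall it, transposed to the present notation. Write $L=\frac1n\sum_i\ell_i(w_i)$ and $P=\frac{\|w\|^2}{2nC}+\frac1n\sum_i\ell_i(w)$.

1. Derive the dual from the primal problem, sum the increases, and apply weak duality to get $\frac1n\sum_i\mu_\rho(\ell_i(w_i))\le P$.
2. Check that $\mu_\rho$ is convex, and apply Jensen's inequality to get $\mu_\rho(L)\le P$.
3. Check that $\mu_\rho$ is increasing and invertible on $[0,\infty)$, to get $L\le\mu_\rho^{-1}(P)$.
4. Compute the two branches of the inverse and bound them by $P+\rho C/2$.

The first sentence of our proof replaces steps 2 to 4. The inequality it uses is a familiar one: $\mu_\rho$ is a rescaled Huber function [5], which lies above the extension of its linear piece.

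The last three lines of (2) prove the instance of weak duality needed in step 1. They require neither a Lagrangian nor the knowledge that $\mathcal D$ is the dual of another problem. With the subgradient analyses [3,4], the proof shares the summation of a linear progress bound. It does not need their conjugate functions, subgradients or smoothness estimates.

### 3.3 Discussion

**Application.** To apply Theorem 1 to OLaRank, [1] expresses the exact gain of a line search in terms of $\mu_\rho$. Calculation (2) makes this step unnecessary as well.

Assume $\Delta(c,c)=0$ for all $c$, as in the applications of [1]. Let $c_i^*$ maximize $\Delta(c_i,c)+\langle w_i,\Phi(p_i,c)\rangle$, and put $\psi_i=\Phi(p_i,c_i)-\Phi(p_i,c_i^*)$ and $\rho_i=\|\psi_i\|^2$. Round $i$ of OLaRank begins with a ProcessNew step, which adds $\lambda$ to $\beta_i^{c_i}$ and subtracts $\lambda$ from $\beta_i^{c_i^*}$. As in [1, Proposition 2], we take this step to be exact, so that $\lambda\in[0,C]$ maximizes $\mathcal D$. The round ends with Reprocess steps, which preserve (1) and never decrease $\mathcal D$.

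**Proposition 1.** *Let $R\ge0$ be the total dual increase due to the* Reprocess *steps. For every $w$,* OLaRank *satisfies*

$$\mathrm{regret}(n,w)\le\frac{\|w\|^2}{2nC}+\frac C{2n}\sum_{i=1}^n\rho_i-\frac R{nC}.$$

*Proof.* We have $\ell_i(w_i)=\Delta(c_i,c_i^*)-\langle w_i,\psi_i\rangle$. A step of size $\lambda$ moves $w_i$ to $w_i+\lambda\psi_i$ and therefore changes $\mathcal D$ by $\lambda\,\ell_i(w_i)-\lambda^2\rho_i/2$. The best step gains at least as much as $\lambda=C$. Hence the final coefficients satisfy

$$R+C\sum_i\Big(\ell_i(w_i)-\frac{\rho_iC}2\Big)\le\mathcal D(\beta),$$

and the last three lines of (2) complete the proof. ∎

This implies the guarantee given in [1], which has $\max_i\rho_i$ in place of the mean and no term in $R$.

**Tightness.** Replacing $\mu_\rho$ by a line costs nothing in the constants, because equality can hold in Theorem 1 for any $n$, $C$ and $\rho$.

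Take two classes $+$ and $-$, with $c_i=+$ for all $i$, cost $\gamma\ge\rho C$ for an error, and cost zero otherwise. Let $e_1,\dots,e_n$ be orthonormal, and set $\Phi(p_i,+)=\sqrt\rho\,e_i$ and $\Phi(p_i,-)=0$. At round $i$, let the solver set $\beta_i^+=C$ and $\beta_i^-=-C$. Since $w_i$ is orthogonal to $e_i$, the loss is $\gamma$ and the dual increase is $C\gamma-\rho C^2/2=C\mu_\rho(\gamma)$. The hypothesis therefore holds.

The vector $w=C\sqrt\rho\sum_ie_i$ has $\ell_i(w)=\gamma-\rho C$ and $\|w\|^2=n\rho C^2$. Both sides of the bound then equal $\rho C$.

## 4 Conclusion

The regret theorem of [1] needs only one property of $\mu_\rho$, namely that it lies above the line $x-\rho C/2$. Once this is used at each round, one square and the two dual constraints complete the proof. The same calculation applies directly to OLaRank and quantifies how much its Reprocess steps lower the bound.
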